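# MOST DISTRIBUTIONS ARE WITNESSES: SHARP ERROR RATES OF THE STRUCTURED-SVM SURROGATE ON HIGH-DIMENSIONAL HAMMING CUBES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $L$ be the Hamming loss on $d$ binary labels, and consider the margin-rescaling structured-SVM surrogate with one free score for each of the $2^d$ outputs. A *witness* against its Fisher consistency is a fully supported distribution with a single Bayes output, together with a surrogate-risk minimiser whose score maximisers all miss that output. Fei and Luo found one at $d=3$, and Korea Superintelligence Labs found others on complete bipartite graphs, down to six outputs. At each of these distributions some other minimiser does have the Bayes output among its maximisers. We ask how common witnesses are, and by how much they miss.

We answer both questions as $d\to\infty$, for a distribution drawn uniformly from the simplex. Outside a fraction at most $(\frac12+o(1))(3/4)^d$ of the simplex, *every* minimiser gives a witness, and this fraction is asymptotically exact for odd $d$. With high probability even the best of the score maximisers differs from the Bayes output in $(\gamma+o(1))d$ labels, where $\gamma\approx0.0837$ has binary entropy $\log_2(4/3)$. No other decoder restores consistency: the optimal one differs from the Bayes output in asymptotically a third of the labels when $d$ is even and a quarter when $d$ is odd. These statements count labels; the absolute excess risk in this model is exponentially small. They follow from an explicit description, valid with high probability, of the whole set of minimisers, which we prove with Sapozhenko's graph containers.

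## 1. Introduction

1.1. **The surrogate and its witnesses.** For a metric $L$ on a finite output set $\mathcal Y$, the margin-rescaling surrogate is

$$S_M(v,y)=\max_{z\in\mathcal Y}\{L(y,z)+v_z-v_y\},\qquad v\in\mathbb R^{\mathcal Y}.$$

A conditional distribution $q$ has surrogate risk $R_q(v)=\sum_yq_yS_M(v,y)$ and target risk $\ell_q(\hat y)=\sum_yq_yL(\hat y,y)$. Their sets of minimisers are $V^*(q)$ and the Bayes set $B(q)$. Fisher consistency of the canonical decoder asks that $\arg\max v\subseteq B(q)$ whenever $v\in V^*(q)$.

Nowak-Vila, Rudi and Bach [3] showed that consistency forces $L$ to be modular, that is, every three outputs must have a common geodesic point. Fei and Luo [2] showed that modularity is not enough. The paper [1] of Korea Superintelligence Labs singles out counterexamples that owe nothing to ties. In its terminology $(L,q,v)$ is a *witness* if $L$ is modular, $q$ has full support, $B(q)$ is a singleton $\{y^*\}$, $v\in V^*(q)$, and $y^*\notin\arg\max v$. It constructs a witness at every cardinality from six upwards, by breaking a tie at the uniform distribution on a complete bipartite graph.

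1.2. **The quantities studied here.** The examples of [1] leave room for improvement in two directions. Its evidence that the failure does not depend on a delicate choice of $q$ is a second distribution on $K_{3,3}$, which does not say how much of the simplex is affected. And, as its §1.4 explains, a witness concerns only one of the minimisers.

**Definition 1.1.** A distribution $q$ is a *strong witness* for $L$ if $(L,q,v)$ is a witness for every $v\in V^*(q)$.

*Remark* 1.2 (the witnesses of [1] and [2] are not strong). In the complete bipartite witnesses of [1] the optimal surrogate risk is $2=R_q(0)$, so the zero vector is a minimiser. In the cube witness of [2, Theorem 5.3] it is $30/11=2\ell_q(y^*)$, so $-L(y^*,\cdot)$ is a minimiser by [2, Lemma 2.2]. Both vectors are maximised at $y^*$.

From now on $\mathcal Y=\{-1,1\}^d$, $k=2^d$, and $L$ is the Hamming metric, which is median and hence modular. All data are real. We study the volume of the set of strong witnesses, and the number of labels in which a decoded minimiser differs from $y^*$.

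1.3. **Results.** Let $q$ be uniformly distributed on the simplex, and let $d\to\infty$.

The fraction of distributions that are not strong witnesses is at most $(\frac12+o(1))(3/4)^d$, with asymptotic equality for odd $d$ (Theorem 5.1). The same theorem locates the score maximisers. With high probability, for every minimiser, the nearest of them is at distance $(\gamma+o(1))d$ from $y^*$, a typical one at distance $(\frac12+o(1))d$, and the farthest at distance $(1-\gamma+o(1))d$. Here $\gamma\approx0.0837$ is defined by

$$h(\gamma)=\log_2\tfrac43,\qquad 0<\gamma<\tfrac12,\tag{1}$$

with $h$ the binary entropy. So even a tie-breaking rule that is told $y^*$ gets a linear number of labels wrong.

Theorem 6.1 is a lower bound for all decoders, including those that see the entire set $V^*(q)$. With high probability the decoded output differs from $y^*$ in at least $(\frac13-o(1))d$ labels for even $d$, and at least $(\frac14-o(1))d$ for odd $d$. An explicit linear decoder attains both constants. The theorem gives the optimal constant for every symmetric Dirichlet law with a fixed parameter, and that constant tends to $\frac12$ as the parameter tends to zero.

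Both theorems rest on Theorem 4.1, which determines $V^*(q)$ with probability $1-O(2^{-d})$. Up to additive constants, it is a single vector with values in $\{-2,\dots,2\}$ when $d$ is even, and the segment between two such vectors when $d$ is odd. Away from rare defects, such a vector vanishes on one parity class and records only the sign of $q_x-q_{-x}$ on the other. Its maximisers are defects, and defects are decided by local information that is nearly independent of $y^*$.

1.4. **What is not claimed.** The results are asymptotic, and we give no explicit dimension from which they apply. They do not bear on the least cardinality of a witness, the main question of [1]. As in [1] and [2], the scores are unrestricted. Scores constrained to factor over a graph pose a different problem.

Nor do we claim a large absolute regret. In our model every label is nearly unbiased, and $y^*$ improves on a random guess by an amount of order $d\,2^{-d/2}$. Corollary 6.3 bounds the share of this improvement that a decoder can keep.

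1.5. **Related work.** The closest results for the Hamming loss are in [2], which proves argmax consistency at full support for $d=2$ and gives one witness for $d=3$. The transport formula for the optimal surrogate risk is from [3]. For the 0–1 loss, Liu [4] showed that consistency fails when no output has probability at least $\frac12$, which is also most of the simplex. That loss is not modular, and its failure is a tie among all scores. The importance of choosing the decoder separately from the surrogate is a theme of [5]. We know of no earlier typical-case analysis for the Hamming loss.

The methods come from elsewhere. Kahn [6] proved that a uniformly random height function on the cube has bounded range with high probability, and Galvin [7] that it takes at most five values. Theorem 4.1 is an analogue for the height function that maximises a random linear form. Like [7], it uses the approximation method of Sapozhenko [8, 9]. Controlling a random field by a union bound over coarse approximations of sets is an idea from the random-field Ising model; see Fisher, Fröhlich and Spencer [10].

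## 2. Preliminaries, and the transport form of the risk

This section collects tools. Proposition 2.1 rewrites the Hamming case of the duality in [2, 3] in terms of potentials, and Lemmas 2.2 and 2.3 are quoted.

Two outputs are *neighbours* if they are at distance one, and $N(A)$ is the set of neighbours of elements of $A$. Two distinct outputs have at most two common neighbours. A *class* is one of the parity classes $\mathcal E,\mathcal O$. We write $f(A)=\sum_{x\in A}f_x$ and $a^\pm=\max(\pm a,0)$, and we set $\operatorname{sgn}0=1$. A *height function* is a vector $v\in\mathbb Z^{\mathcal Y}$ with $|v_x-v_y|=1$ for all neighbours $x,y$.

**Proposition 2.1** (transport form)**.** *Let $q$ have full support, and let $\xi$ be a positive multiple of $(q_x-q_{-x})_{x\in\mathcal Y}$.*

(i) *$V^*(q)$ is the set of maximisers of $\langle\xi,v\rangle$ among 1-Lipschitz vectors $v$.*

(ii) *Up to an additive constant, every $v\in V^*(q)$ is a convex combination of height functions in $V^*(q)$.*

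(iii) *There is a matrix $\Pi\ge0$ with row sums $\xi^+$ and column sums $\xi^-$ such that, for every $v\in V^*(q)$,*
$$\Pi_{xy}>0\implies v_x-v_y=L(x,y)\ge1.\tag{2}$$

(iv) *If no coordinate of $\sum_x\xi_xx$ vanishes, then $B(q)=\{y^*\}$ with $y^*=\operatorname{sgn}\sum_x\xi_xx$, the sign being taken coordinatewise.*

*Proof.* (i) Let $\tilde v_x=\max_z(v_z-L(x,z))$, the least 1-Lipschitz majorant of $v$. Since $L(y,z)=d-L(-y,z)$, we have $S_M(v,y)=d+\tilde v_{-y}-v_y$. Hence $R_q(v)-R_q(\tilde v)=\sum_yq_y(\tilde v_y-v_y)$, which is positive unless $v=\tilde v$. When $v=\tilde v$,
$$R_q(v)=d-\sum_y(q_y-q_{-y})v_y.$$

(ii) The 1-Lipschitz vectors vanishing at a fixed output form a polytope, and the maximisers form a face of it. At a vertex, the edges of the cube with $|v_x-v_y|=1$ connect all outputs. So $v$ is integral and its parity alternates between the classes, which makes it a height function.

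(iii) This is Kantorovich–Rubinstein duality between $\xi^+$ and $\xi^-$, with complementary slackness. These two measures have disjoint supports, so $x\ne y$ in (2).

(iv) This follows from
$$\ell_q(y)=\frac d2-\frac14\Big\langle y,\sum_x(q_x-q_{-x})x\Big\rangle.\tag{3}$$
□

When $\Pi_{xy}>0$ we say that $y$ *receives from* $x$.

2.1. **The random distribution.** Fix a law $\nu$ on $(0,\infty)$ that has no atoms and satisfies $\int e^{\lambda u}\,d\nu(u)<\infty$ for some $\lambda>0$. Call such a law *admissible*. Let $(W_x)_{x\in\mathcal Y}$ be independent with law $\nu$, and put
$$q=W/W(\mathcal Y),\qquad \xi_x=W_x-W_{-x},\qquad\sigma_x=\operatorname{sgn}\xi_x.$$
The Gamma law of shape $\alpha$ makes $q$ symmetric Dirichlet with parameter $\alpha$. The standard exponential law makes $q$ uniform on the simplex, and we call this the *uniform case*. There $\xi_x$ has density $\frac12e^{-|u|}$.

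In general $\xi_{-x}=-\xi_x$, and values on different antipodal pairs are independent. Each $\xi_x$ is symmetric and atomless, with $\mathbb Ee^{\lambda|\xi_x|}<\infty$. Almost surely no $\xi_x$ vanishes and Proposition 2.1 (iv) applies. We ignore null events.

Throughout, $d$ is sufficiently large in terms of $\nu$. The letters $c,C$ denote positive constants that depend only on $\nu$ and may change from line to line. *With high probability* means with probability tending to one as $d\to\infty$.

We use Bernstein's inequality in the following form. Let $Z$ be a sum of at most $n$ terms, each distributed as $\xi_x^+$ or as $\min(\xi_x^+,\xi_y^-)$ for neighbours $x,y$. If the terms can be split into at most three groups, with independence inside each group, then
$$\mathbb P(|Z-\mathbb EZ|\ge u)\le6\exp\big(-c\min(u,u^2/n)\big).\tag{4}$$
This covers $\xi^+(U)$ and $\xi^-(U)$ for any fixed set $U$: split $U$ by its first coordinate.

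2.2. **Sets inside one class.** A subset $A$ of a class is *2-linked* if it is connected under the relation of having a common neighbour. The *components* of a subset of a class are its maximal 2-linked subsets. They have disjoint neighbourhoods.

The *closure* of $A$ is $[A]=\{x:N(x)\subseteq N(A)\}$. It has the same neighbourhood as $A$, so $|[A]|\le|N(A)|$, and it is 2-linked if $A$ is. We call $A$ *closed* if $[A]=A$ and *small* if $|[A]|\le k/4$. Subsets of small sets are small.

**Lemma 2.2** (see [11], Lemmas 12 and 13)**.** *Let $A$ lie in one class. If $|A|\le d^4$ then $|N(A)|\ge d|A|/10$. If $|A|\le k/4$ then $|N(A)|\ge(1+\frac1{2\sqrt d})|A|$. At most $(ed^2)^{a-1}$ 2-linked sets of size $a$ contain a given output.*

**Lemma 2.3** (containers; Sapozhenko [8], see [9], Lemmas 5.3–5.5)**.** *Fix a class and integers $a,g$ with $d^4<a\le k/4$ and $t:=g-a\ge g/(3\sqrt d)$. There is a family of at most $2^d\exp(Ct\log^2d/d)$ pairs $(F,S)$, with $S$ in that class, $F$ in the other, and*
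$$|S|\le|F|+Ct/\log d,$$
*such that every closed 2-linked $A$ in the class with $|A|=a$ and $|N(A)|=g$ satisfies $F\subseteq N(A)$ and $A\subseteq S$ for some pair in the family.*

In the notation of [9] this is the case $\varphi=d/2$, $\psi=d/\log d$. The factor $2^d$ accounts for the vertex that is fixed there.

## 3. Hall's condition for a random field

Define the *surplus* of a set inside one class by
$$\operatorname{sur}(A)=\xi^-(N(A))-\xi^+(A).$$
It is positive when the neighbours of $A$ demand more mass than $A$ can supply. This can fail for a single output. We show that, among small 2-linked sets, it fails only for sets of bounded size.

**Proposition 3.1.** *There are constants $c_0>0$ and $m_0$ such that, with probability at least $1-2^{-d}$, every small 2-linked set $A$ with $|A|\ge m_0$ satisfies*
$$\operatorname{sur}(A)\ge c_0|N(A)|/\sqrt d.$$

*Proof.* Replacing $A$ by $[A]$ keeps $N(A)$ and cannot increase the surplus, so we consider only closed sets. Fix the class, $a=|A|$ and $g=|N(A)|$, and put $t=g-a$. Lemma 2.2 gives $t\ge g/(3\sqrt d)$. With $\mu=\mathbb E\xi_x^+>0$ we have $\mathbb E\operatorname{sur}(A)=\mu t$.

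There are fewer than $4^d$ choices of the class, $a$ and $g$. It therefore suffices to show, for each choice, that all the corresponding sets have surplus at least $ct$ except with probability $8^{-d}$.

Suppose first that $a\le d^4$. Then $g\ge da/10$ and $t\ge g/2$. By (4), a given set has surplus below $\mu t/2$ with probability at most $Ce^{-cda}$. There are at most $2^d(ed^2)^a$ sets, so a union bound suffices once $m_0$ is large enough.

Now let $a>d^4$. Fix a pair $(F,S)$ from Lemma 2.3, and consider the sets $A$ with $F\subseteq N(A)$ and $A\subseteq S$. If there is one, then $|F|\le g$ and $|S|\le2g$. Write $\operatorname{sur}(A)=Z+Z_A$, where
$$Z=\xi^-(F)-\xi^+(S),\qquad Z_A=\xi^-(N(A)\setminus F)+\xi^+(S\setminus A).$$
The sum $Z_A$ has $t+|S|-|F|\le2t$ terms. By (4) there is a constant $c_1>0$ with
$$\mathbb P(Z_A<\mathbb EZ_A-\mu t/4)\le Ce^{-c_1t}.\tag{5}$$
Put $\eta=c_1/4$. Fix a maximal matching $\mathcal M$ among the edges $xy$ of the cube with $x\in S$ and $y\notin F$. It depends only on $(F,S)$.

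*Case 1: $|\mathcal M|\ge\eta t$.* For each $xy\in\mathcal M$, either $x\in S\setminus A$ or $y\in N(A)\setminus F$. Hence, for all the sets $A$ at once,
$$Z_A\ge Z':=\sum_{xy\in\mathcal M}\min(\xi_x^+,\xi_y^-).$$
The terms of $Z'$ have a common mean $\mu'>0$. An edge of $\mathcal M$ contains antipodes of endpoints of at most two other edges, so the terms can be split into three groups as (4) requires. Moreover
$$\mathbb E(Z+Z')\ge\mu'\eta t-Ct/\log d\ge\mu'\eta t/2.$$
The sums involved have $O(g)$ terms. So, except with probability $Ce^{-ct^2/g}$, all our sets have surplus at least $\mu'\eta t/4$.

*Case 2: $|\mathcal M|<\eta t$.* Record, for each $xy\in\mathcal M$, whether $x\in A$ and whether $y\in N(A)$. This record determines $A$. Indeed, by maximality, every neighbour of an unmatched $x\in S$ is matched or lies in $F$. So we know whether $N(x)\subseteq N(A)$, and since $A$ is closed we know whether $x\in A$.

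There are thus at most $4^{\eta t}\le e^{c_1t/2}$ sets $A$. Apply (5) to each of them, and apply (4) to bound the probability that $Z<\mathbb EZ-\mu t/4$. Except with probability $Ce^{-ct^2/g}$, all these sets have surplus at least $\mu t/2$.

Finally we sum over the pairs $(F,S)$. Since $t^2/g\ge t/(3\sqrt d)$ and $t/\sqrt d\ge d^3/3$, the total probability is at most
$$C\,2^d\exp\big(Ct\log^2d/d-ct/\sqrt d\big)\le8^{-d}.\qquad\square$$

We next describe the outputs at which the bounded exceptions will occur. For $U\subseteq N(x)$ let $J(x,U)$ be the event
$$|\xi_x|\ge\sum_{y\in U}(\sigma_x\xi_y)^-.$$
The summands are independent copies of $\xi_x^-$, independent of $|\xi_x|$. Markov's inequality gives
$$\mathbb P(J(x,U))\le C\beta^{|U|}\tag{6}$$
with $\beta=\mathbb Ee^{-\lambda\xi_x^-}<1$. In the uniform case the probability is exactly $(\mathbb Ee^{-\xi_x^-})^{|U|}=(3/4)^{|U|}$, and we take $\beta=3/4$.

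Fix an integer $m\ge\max(m_0,2)$ with $\beta^m<1/4$. Call $x$ *heavy* if $J(x,U)$ holds for some $U\subseteq N(x)$ with $|U|\ge d-2m$. Let $X$ be the set of heavy outputs, and note that $X=-X$.

**Lemma 3.2** (heavy outputs are sparse)**.**

(i) *Any $j\le m$ given distinct outputs in a ball of radius $2m$ are all heavy with probability at most $d^C\beta^{jd}$.*

(ii) *With probability at least $1-2\cdot2^{-d}$, no ball of radius $2m$ contains $m$ heavy outputs, and $\max_x|\xi_x|\le Cd$.*

*Proof.* (i) Let the outputs be $x^1,\dots,x^j$. There are at most $d^C$ choices of the sets $U_i\subseteq N(x^i)$. Delete from each $U_i$ the outputs equal or adjacent to another $x^l$. This removes at most $2m$ elements and only enlarges the event $J(x^i,U_i)$. The sets $\{x^i\}\cup U_i$ are now disjoint, and their union contains no antipodal pair. So the events are independent, and (6) applies to each.

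(ii) By (i), the first assertion fails with probability at most $2^dd^C\beta^{md}\le2^{-d}$. The second follows from the exponential moment and a union bound. □

## 4. Five score values suffice

We first construct two candidate minimisers. Let $\mathcal C$ be a class, and let $A,A'\subseteq\mathcal C$ satisfy $N(A)\cap N(A')=\emptyset$. Define a height function $v^{A,A'}$ as follows.

- On $\mathcal C$, it is $2$ on $A$, $-2$ on $A'$, and $0$ elsewhere.
- On the other class, it is $1$ on $N(A)$, $-1$ on $N(A')$, and $\sigma_x$ elsewhere.

Then $\langle\xi,v^{A,A'}\rangle=\sum_{x\notin\mathcal C}|\xi_x|+2G(A,A')$, where
$$G(A,A')=\xi(A)-\xi^-(N(A))-\xi(A')-\xi^+(N(A')).$$

Call the components of $X\cap\mathcal C$ *clusters*. For $A,A'\subseteq X\cap\mathcal C$, both $G$ and the constraint on $(A,A')$ split over clusters. In each cluster with fewer than $m$ elements, choose the pair of subsets that maximises $G$. In any other cluster choose the empty pair. Let $v^{\mathcal C}$ be the resulting height function.

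The choices are almost surely unique. Two different pairs inside a fixed 2-linked set of size less than $m$ give different coefficients to some $\xi_x$ with $x$ in that set. This variable is atomless and independent of the other terms in the comparison.

Define the *mirror* of a vector by $v^\dagger_x=-v_{-x}$, so that $\langle\xi,v^\dagger\rangle=\langle\xi,v\rangle$. The construction has three properties.

- **(P1)** $v^{\mathcal C}$ is determined by the signs $\sigma_x$ for $x\notin\mathcal C$, the set $X$, and the values of $\xi$ on $X\cup N(X)$.
- **(P2)** $v^{\mathcal C}_x$ depends only on the values of $\xi$ within distance $2m$ of $x$, and it changes sign when $\xi$ is replaced by $-\xi$.
- **(P3)** $(v^{\mathcal C})^\dagger=v^{-\mathcal C}$, because $X=-X$ and $G(-A',-A)=G(A,A')$. The class $-\mathcal C$ is $\mathcal C$ for even $d$ and the other class for odd $d$.

**Theorem 4.1** (the set of minimisers)**.** *Let $\nu$ be admissible and $d$ sufficiently large. With probability at least $1-3\cdot2^{-d}$ the following holds, up to additive constants. If $d$ is even, $V^*(q)$ consists of exactly one of $v^{\mathcal E}$ and $v^{\mathcal O}$. If $d$ is odd, $V^*(q)$ is the segment joining them.*

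The additive constant is fixed by a deterministic lemma. It adapts the standard observation that an independent set in the cube is small on one of its two sides [9, §4].

**Lemma 4.2** (normalisation)**.** *Every height function can be shifted by an integer so that all level sets $\{v=j\}$ with $|j|\ge2$ are small.*

*Proof.* Let $U_j=\{x:v_x\in\{j,j+2,\dots\}\}$ and $D_j=\{x:v_x\in\{j,j-2,\dots\}\}$. Each lies in one class. From $N(U_{j+1})\subseteq U_j$ we get $|[U_{j+1}]|\le|U_j|$. So if $U_j$ is small, then so is $U_{j+1}$. In the same way, if $D_j$ is small, then so is $D_{j-1}$.

The set $U_j$ is a whole class for very negative $j$ and is empty for large $j$. Shift $v$ so that $U_2$ is small and $U_1$ is not. Then $|N(U_1)|>k/4$. An element of $[D_{-2}]$ has all its neighbours in $D_{-1}$, so it is not in $N(U_1)$. The sets $[D_{-2}]$ and $N(U_1)$ lie in the same class, which has $k/2$ elements. Hence $D_{-2}$ is small. □

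*Proof of Theorem 4.1.* Assume the conclusions of Proposition 3.1 and Lemma 3.2 (ii). Let $v\in V^*(q)$ be a height function normalised by Lemma 4.2. Put $j=\max v$ and $K=\{v=j\}$.

*Step 1: if $j\ge2$, then $K\subseteq X$.* Let $A$ be a component of $K$. It is small. An output $y\in N(A)$ has height $j-1$, so by (2) it receives only from its neighbours in $K$, and these lie in $A$. Therefore $\xi^-(N(A))\le\xi^+(A)$, and Proposition 3.1 gives $|A|<m$.

Take $x\in A$. By (2) it receives nothing, so $\xi_x>0$. Let $U$ be the set of neighbours of $x$ adjacent to no other element of $A$. Then $|U|\ge d-2m$, and the elements of $U$ receive only from $x$. So $\xi^-(U)\le\xi_x$, and $x$ is heavy.

*Step 2: $j\le2$.* Suppose $j\ge3$. Let $A$ be the union of those components of $\{v=j-1\}$ that meet $N(K)$. Each of them is small. Each contains all $d$ neighbours of some element of $K$, so Proposition 3.1 applies to it.

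An output in $N(A)$ has height $j$ or $j-2$. In the first case it receives nothing. In the second it receives only from $K$ and from its neighbours of height $j-1$, which lie in $A$. Summing Proposition 3.1 over the components of $A$, we obtain
$$c_0|N(A)|/\sqrt d\le\xi^-(N(A))-\xi^+(A)\le\xi^+(K)\le Cd\,|K|.$$
On the other hand, $N(A)$ contains all $\binom d2$ outputs at distance two from any given element of $K$. Since $K\subseteq X$, no output is at distance two from $m$ elements of $K$. Hence $|N(A)|\ge\binom d2|K|/m$. The two bounds give $d^{3/2}\le Cd$, which is false for large $d$.

*Step 3: $v$ is a candidate.* The mirror $v^\dagger$ is also a normalised optimal height function. Applying Steps 1 and 2 to both vectors shows that $|v_x|\le2$ for all $x$, and that $A=\{v=2\}$ and $A'=\{v=-2\}$ lie in $X$.

Let $\mathcal C$ be the class on which $v$ is even. If $x$ lies outside $\mathcal C\cup N(A)\cup N(A')$, then all its neighbours have height $0$, and optimality forces $v_x=\sigma_x$. So $v=v^{A,A'}$. Every cluster has fewer than $m$ elements, by Lemma 3.2 (ii). Optimality now gives $v=v^{\mathcal C}$.

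By Proposition 2.1 (ii), $V^*(q)$ is, up to constants, the convex hull of those candidates that are optimal. For odd $d$ both are, by (P3). For even $d$, the difference $f=v^{\mathcal E}-v^{\mathcal O}$ is a nonzero integer vector with $f_{-x}=-f_x$. Almost surely $\langle\xi,f\rangle\ne0$ for all of the countably many such vectors, so only one candidate is optimal. □

## 5. Most distributions are strong witnesses

In this section we are in the uniform case, and $\gamma$ is given by (1).

**Theorem 5.1.** *Let $q$ be uniformly distributed on the simplex over $\{-1,1\}^d$, and let $d\to\infty$.*

(i) *We have*
$$\mathbb P(q\text{ is not a strong witness})\le\big(\tfrac12+o(1)\big)\big(\tfrac34\big)^d,$$
*with asymptotic equality along odd $d$.*

(ii) *Fix $\varepsilon>0$. With high probability, every $v\in V^*(q)$ satisfies*
$$\Big|\min_{\hat y\in\arg\max v}\frac{L(\hat y,y^*)}d-\gamma\Big|\le\varepsilon,\qquad\Big|\max_{\hat y\in\arg\max v}\frac{L(\hat y,y^*)}d-(1-\gamma)\Big|\le\varepsilon,$$
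*and all but a fraction $\varepsilon$ of its maximisers satisfy $|L(\hat y,y^*)/d-\frac12|\le\varepsilon$.*

Call a heavy output *crowded* if another heavy output lies within distance two of it. An output with $\xi_x>\xi^-(N(x))$ is heavy, and we call it a *peak* if it is not crowded. The inequality $\xi_x>\xi^-(N(x))$ has probability exactly $\frac12(3/4)^d$. So Lemma 3.2 (i) gives
$$\mathbb P(x\text{ heavy})\le d^C(\tfrac34)^d,\qquad\mathbb P(x\text{ crowded})\le d^C(\tfrac34)^{2d},\qquad p:=\mathbb P(x\text{ peak})=(\tfrac12+o(1))(\tfrac34)^d.\tag{7}$$
These probabilities do not depend on $x$. All three properties are determined by the values of $\xi$ within distance three of $x$.

**Lemma 5.2** (the maximisers)**.** *With probability $1-O(2^{-d})$ the following hold.*

(i) *Every Hamming sphere with at least $d^9/p$ elements contains a peak, and each class contains at least $(3/2)^d/d^8$ peaks.*

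(ii) *For every $v\in V^*(q)$, the set $\arg\max v$ contains all the peaks of one class, and each of its elements is a peak or is crowded.*

*Proof.* (i) From any set $U$ we can greedily select at least $|U|/d^7$ outputs, each at distance more than six from the others and from their antipodes. They are peaks independently. If $p|U|\ge d^9$, Chernoff's bound gives at least $p|U|/(2d^7)$ peaks in $U$, except with probability $e^{-d^2/8}$. Apply this to the two classes and to the at most $(d+1)2^d$ spheres.

(ii) By Theorem 4.1 we may write $v=\theta v^{\mathcal C}+(1-\theta)v^{\mathcal C'}$, where $\mathcal C,\mathcal C'$ are the two classes and $\frac12\le\theta\le1$. At each output one candidate is at most $2$ and the other at most $1$, so $v\le1+\theta$.

A peak $x\in\mathcal C$ is a cluster by itself, and $v_x^{\mathcal C}=2$. It has no heavy neighbour, so $v_x^{\mathcal C'}=\sigma_x=1$. Thus $v_x=1+\theta$, and such peaks exist by (i).

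At any maximiser $x$ we therefore have $v_x>1$, so one candidate equals $2$ at $x$, and $x$ is heavy. If $x$ is not crowded, its cluster is $\{x\}$ and $G(\{x\},\emptyset)>0$, so it is a peak. □

It remains to separate these local events from $y^*$. They are exponentially rare, so we need a multiplicative estimate.

**Lemma 5.3** (local data do not predict the Bayes output)**.** *Let $\mathcal A$ be an event determined by the values of $\xi$ within distance three of $x$. Uniformly in $\mathcal A$ and in $x,y\in\mathcal Y$,*
$$\mathbb P(\mathcal A\text{ and }y^*=y)=(1+o(1))\,2^{-d}\,\mathbb P(\mathcal A)+O(8^{-d}).$$

*Proof.* Let $\Lambda$ be the set of outputs within distance three of $x$ or $-x$, so that $|\Lambda|\le d^3$. Let $I=\{z\notin\Lambda:z_1=1\}$. Then
$$y^*=\operatorname{sgn}\Big(b_\Lambda+\sum_{z\in I}\xi_zz\Big),\qquad b_\Lambda=\frac12\sum_{z\in\Lambda}\xi_zz.$$
The variables $(\xi_z)_{z\in I}$ are independent of each other and of the values on $\Lambda$. For $b\in\mathbb R^d$ let $f(b)=\mathbb P(\operatorname{sgn}(b+\sum_{z\in I}\xi_zz)=y)$. We claim that
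$$f(b')\ge e^{-1/d}\big(f(b)-8^{-d}\big)\qquad\text{whenever }\|b\|_2,\|b'\|_2\le d^6.\tag{8}$$

Since $\sum_{z_1=1}zz^{\top}=\frac k2\mathrm{Id}$, all eigenvalues of $\Gamma=\sum_{z\in I}zz^\top$ are at least $k/2-d^4\ge k/4$. Put $\delta_z=\langle\Gamma^{-1}(b'-b),z\rangle$. Then $\sum_{z\in I}\delta_zz=b'-b$ and $|\delta_z|\le d^7/k$. So changing $b$ to $b'$ is the same as changing each $\xi_z$ to $\xi_z+\delta_z$.

The shifted law has density $e^Z$ with respect to the original law, where
$$Z=\sum_{z\in I}\big(|\xi_z|-|\xi_z-\delta_z|\big).$$
The terms are independent and bounded in absolute value by $|\delta_z|$. Their means are $1-|\delta_z|-e^{-|\delta_z|}\ge-\delta_z^2/2$. As $\sum_z\delta_z^2\le d^{14}/k$, Hoeffding's inequality gives
$$\mathbb P(Z<-1/d)\le\exp\big(-k/(8d^{16})\big)\le8^{-d}.$$
Integrating $e^Z$ over the event that defines $f(b)$ proves (8).

Except with probability $d^3e^{-d^2}\le8^{-d}$, we have $|\xi_z|\le d^2$ on $\Lambda$, and hence $\|b_\Lambda\|_2\le d^6$. By symmetry $y^*$ is uniform on $\mathcal Y$, so $\mathbb Ef(b_\Lambda)=2^{-d}$. Together with (8), this forces $f(b)=(1+o(1))2^{-d}$ uniformly for $\|b\|_2\le d^6$. The probability in the statement is $\mathbb E[1_{\mathcal A}f(b_\Lambda)]$, and the lemma follows. □

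*Proof of Theorem 5.1.* Take one of the three properties in (7), and let $p'$ be its probability. Summing Lemma 5.3 over the pairs $x,y$ at distance $j$ gives, uniformly in $j$,
$$\mathbb E\,\#\{x\text{ with the property}:L(x,y^*)=j\}=(1+o(1))\binom djp'+O(2^{-d}).\tag{9}$$

(i) Almost surely, $q$ fails to be a strong witness exactly when $y^*$ maximises some $v\in V^*(q)$. By Lemma 5.2, outside an event of probability $O(2^{-d})$, this requires $y^*$ to be a peak or crowded. The upper bound now follows from (7) and from (9) with $j=0$. For odd $d$, both candidates are minimisers on the event of Theorem 4.1, and a peak in $\mathcal C$ maximises $v^{\mathcal C}$. So (9) also gives the matching lower bound.

(ii) We may assume $\varepsilon<\gamma$. Recall that $2^{dh(j/d)}/(d+1)\le\binom dj\le2^{dh(j/d)}$. By (1), (7) and (9), the expected number of heavy outputs whose distance from $y^*$ is at most $(\gamma-\varepsilon)d$ or at least $(1-\gamma+\varepsilon)d$ tends to zero. All maximisers are heavy, so with high probability none lies at such a distance.

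Conversely, choose consecutive integers $j,j+1$ between $(\gamma+\varepsilon/2)d$ and $(\gamma+\varepsilon)d$. By Lemma 5.2 (i), the spheres of these radii about $y^*$ both contain peaks. They lie in different classes, so one of them contains a maximiser of $v$. The same holds for the radii $d-j$ and $d-j-1$.

Finally, $v$ has at least $(3/2)^d/d^8$ maximisers. By (9), the expected number of heavy outputs with $|L(x,y^*)/d-\frac12|>\varepsilon$ is at most $d^C(3/2)^de^{-2\varepsilon^2d}+o(1)$. Markov's inequality gives the last assertion. □

## 6. The best possible decoder

Let $\nu$ again be any admissible law. A *decoder* is now any map $\mathsf D$ that assigns an output to each subset of $\mathbb R^{\mathcal Y}$. It may depend on $d$ and $\nu$, and it is applied to $V^*(q)$. This includes every procedure that selects a minimiser without further reference to $q$, for instance the one of least norm, and then applies an arbitrary function to it.

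Put
$$r=\frac{\mathbb E|\xi_x|}{(\mathbb E\xi_x^2)^{1/2}}\in(0,1),\qquad\rho=\begin{cases}r&d\text{ odd},\\ r/\sqrt2&d\text{ even},\end{cases}\qquad\kappa=\frac{\arccos\rho}\pi.$$

**Theorem 6.1.** *Fix an admissible law $\nu$ and $\varepsilon>0$, and let $d\to\infty$.*

(i) *For every sequence of decoders, with high probability*
$$L\big(\mathsf D(V^*(q)),y^*\big)\ge(\kappa-\varepsilon)d.$$

(ii) *With high probability, the output $\hat y=\operatorname{sgn}\sum_xv_xx$ is the same for all $v\in V^*(q)$ and satisfies $|L(\hat y,y^*)/d-\kappa|\le\varepsilon$.*

*In the uniform case $\kappa=\frac13$ for even $d$ and $\kappa=\frac14$ for odd $d$.*

The last sentence holds because $r=1/\sqrt2$ in the uniform case. For even $d$ we have $\kappa>\frac14$ under every admissible law. For the Dirichlet law with parameter $\alpha$ we have $\mathbb E|\xi_x|\le2\alpha=\mathbb E\xi_x^2$. Hence $r\le\sqrt{2\alpha}$, and $\kappa$ tends to the error rate $\frac12$ of a random guess as $\alpha\to0$.

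For the proof, fix the parity of $d$ and a class $\mathcal C$. Rescale $\nu$ so that $\mathbb E\xi_x^2=1$, which changes neither $q$ nor the candidates. Let $H=\{x:x_1=1\}$ and $n=|H|=k/2$. Let $H'$ consist of the $x\in H$ for which $x$ or $-x$ lies outside $\mathcal C$. It is all of $H$ for odd $d$ and half of $H$ for even $d$. Define
$$T=n^{-1/2}\sum_{x\in H}\xi_xx,\qquad\tilde T=r\,n^{-1/2}\sum_{x\in H'}\sigma_xx,\qquad s=\sqrt{1-\rho^2}.$$
Then $y^*=\operatorname{sgn}T$, and $\tilde T$ is the conditional expectation of $T$ given the signs outside $\mathcal C$. Also
$$\sum_{x\notin\mathcal C}\sigma_xx=c_2\sqrt n\,\tilde T,\tag{10}$$
where $c_2=1/r$ for odd $d$ and $c_2=2/r$ for even $d$.

Distinct coordinates are orthogonal on $H$ and on $H'$. So $\operatorname{Cov}T=\mathrm{Id}$ and $\operatorname{Cov}\tilde T=\operatorname{Cov}(\tilde T,T)=\rho^2\mathrm{Id}$. Let $\zeta,\zeta'$ be independent standard normal variables. For $i\ne j$, the law of $((\tilde T_i,T_i),(\tilde T_j,T_j))$ does not depend on $i,j$. By Lyapunov's theorem it converges to the law of two independent copies of $(\rho\zeta,\rho\zeta+s\zeta')$. Chebyshev's inequality then gives
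$$\frac1d\sum_if(\tilde T_i,T_i)\longrightarrow\mathbb Ef(\rho\zeta,\rho\zeta+s\zeta')\quad\text{in probability}\tag{11}$$
for every bounded, almost everywhere continuous $f$. Writing $\Phi$ for the standard normal distribution function, rotational invariance gives
$$\mathbb E\,\Phi(-\rho|\zeta|/s)=\mathbb P\big(\operatorname{sgn}\zeta\ne\operatorname{sgn}(\rho\zeta+s\zeta')\big)=\kappa.\tag{12}$$

These formulas would settle the matter if $v^{\mathcal C}$ recorded only signs. But it can have exponentially many defects, while $y^*$ has only $d$ bits. We must show that the defects do not give $y^*$ away.

**Lemma 6.2** (what a candidate reveals)**.** *There is a $\sigma$-field $\mathcal F$ that determines $v^{\mathcal C}$ and the signs outside $\mathcal C$, and has the following properties. Given $\mathcal F$, the variables $(\xi_x)_{x\in H}$ are independent, with centred third absolute moments at most $C$. The matrix $\Sigma=\operatorname{Cov}(T\mid\mathcal F)$ satisfies*
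$$\mathbb E\max_{i,j}\big|\Sigma_{ij}-s^21_{i=j}\big|\to0.$$

*Proof.* Choose $\tau$ with $\mathbb P(|\xi_x|>\tau)=d^{-1/2}$. Then $c\le\tau\le C\log d$. We reveal information in two stages.

First reveal the signs outside $\mathcal C$, and $\xi_x1\{|\xi_x|>\tau\}$ for every $x$. Each item concerns only one of the variables $(\xi_x)_{x\in H}$, so these remain independent.

Call $x$ *cleared* if $|\xi_x|\le d^{1/4}$, at least $\sqrt d/4$ of its neighbours $y$ have $\xi_y>\tau$, and at least $\sqrt d/4$ have $\xi_y<-\tau$. The first stage decides this, since $\tau<d^{1/4}$. A cleared output is not heavy, since $(\sqrt d/4-2m)\tau>d^{1/4}$. By the exponential moment and Chernoff's bound, an output fails to be cleared with probability at most $Ce^{-cd^{1/4}}$.

Let $U$ consist of the outputs that are not cleared, together with their neighbours. Then $U=-U$ and $\mathbb E|U|=o(k)$. In the second stage reveal $\xi$ on $U$, and let $\mathcal F$ be generated by both stages. It determines $X$ and the values of $\xi$ on $X\cup N(X)$. By (P1) it determines $v^{\mathcal C}$.

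The set $U$ was fixed by the first stage, so the variables are still independent given $\mathcal F$. An expected fraction $o(1)$ of them have been revealed. Each of the others has its original law conditioned on $|\xi_x|\le\tau$ and, if $x\in H'$, on its sign. The event $|\xi_x|\le\tau$ has probability tending to one. So these variables have bounded third moments and variances $1-r^21_{x\in H'}+o(1)$, uniformly. The conclusion follows by comparing
$$\Sigma_{ij}=\frac1n\sum_{x\in H}\operatorname{Var}(\xi_x\mid\mathcal F)\,x_ix_j\qquad\text{with}\qquad\frac1n\sum_{x\in H}(1-r^21_{x\in H'})\,x_ix_j=s^21_{i=j}.\qquad\square$$

*Proof of Theorem 6.1.* On the event of Theorem 4.1, there is a class $\mathcal C$ for which $V^*(q)$ is, up to constants, the segment from $v^{\mathcal C}$ to its mirror. For even $d$ this segment is a point. We prove each error estimate for a fixed class, without conditioning, and then take a union bound over the two classes.

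(i) Let $\hat y$ be the value of $\mathsf D$ on that segment with all constants added. It is a function of $v^{\mathcal C}$, hence $\mathcal F$-measurable. Put $\hat T=\mathbb E[T\mid\mathcal F]$. By orthogonality of conditional expectations,
$$\mathbb E(\hat T_i-\tilde T_i)^2=\mathbb E(T_i-\tilde T_i)^2-\mathbb E\Sigma_{ii}=s^2-\mathbb E\Sigma_{ii}\to0\tag{13}$$
uniformly in $i$.

Outside an $\mathcal F$-event of probability $o(1)$, every entry of $\Sigma-s^2\mathrm{Id}$ is $o(1)$. There we apply the two-dimensional Berry–Esseen theorem conditionally on $\mathcal F$. For $i\ne j$, the probability that $(T_i-\hat T_i,T_j-\hat T_j)$ lies in any translated quadrant is within a uniform $o(1)$ of the probability that $(s\zeta,s\zeta')$ does. So the indicators of the events $y_i^*\ne\hat y_i$ have pairwise conditional covariances $o(1)$, and conditional means
$$\Phi(-\hat y_i\hat T_i/s)+o(1)\ge\Phi(-|\hat T_i|/s)-o(1).$$
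By Chebyshev's inequality, with high probability
$$\frac{L(\hat y,y^*)}d\ge\frac1d\sum_i\Phi(-|\hat T_i|/s)-\frac\varepsilon2.$$
Since $\Phi$ is Lipschitz, (13) lets us replace $\hat T$ by $\tilde T$, with an error that tends to zero in probability. The average then converges to $\kappa$, by (11) and (12).

(ii) The vector $\sum_xv_xx$ is linear in $v$ and is unchanged by adding a constant or by taking the mirror. So it is the same along the whole segment, and we may take $v=v^{\mathcal C}$.

Let $w_x=v_x^{\mathcal C}-\sigma_x1_{x\notin\mathcal C}$. Then $|w_x|\le2$ and $w$ vanishes outside $X\cup N(X)$, so $\mathbb Ew_x^2\le d^C\beta^d$ by Lemma 3.2 (i). By (P2), $\mathbb Ew_x=0$, and $w_x$ is independent of $w_z$ unless $z$ is within distance $4m$ of $x$ or $-x$. Hence
$$\mathbb E\Big(\sum_xw_xx_i\Big)^2\le k\,d^C\beta^d=o(n).$$
By (10), $\hat y_i=\operatorname{sgn}(\tilde T_i+\Delta_i)$ with $\mathbb E\Delta_i^2\to0$ uniformly in $i$. The limit law of $\tilde T_i$ has no atom at zero. So the expected number of $i$ with $\hat y_i\ne\operatorname{sgn}\tilde T_i$ is $o(d)$. Now apply (11) and (12) to the indicator that the two arguments have different signs. □

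The same estimates give a bound in terms of risk. A uniformly random guess has expected target risk $d/2$.

**Corollary 6.3.** *In the setting of Theorem 6.1 (i), with high probability*
$$\frac d2-\ell_q\big(\mathsf D(V^*(q))\big)\le(\rho+\varepsilon)\Big(\frac d2-\ell_q(y^*)\Big).$$
*So in the uniform case with $d$ even, every decoder loses asymptotically at least half of the advantage of the Bayes output over guessing.*

*Proof.* By (3), the ratio of the two advantages is $\langle\hat y,T\rangle/\sum_i|T_i|$. As above, we may take $\hat y$ to be $\mathcal F$-measurable. Lemma 6.2 shows that the conditional variance of $\langle\hat y,T\rangle/d$ tends to zero in probability. Its conditional mean is at most $\sum_i|\hat T_i|/d$. Since second moments are bounded, (11) extends to absolute values by truncation. With (13), this gives $\sum_i|\hat T_i|/d\to\rho\,\mathbb E|\zeta|$ and $\sum_i|T_i|/d\to\mathbb E|\zeta|$ in probability. □

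## 7. What remains

7.1. **The constant in even dimension.** For even $d$, only the peaks of one class are maximisers. We therefore expect the exact constant in Theorem 5.1 (i) to be $\frac14$. We have not proved this. It would need a version of Lemma 5.3 that also controls which candidate is optimal.

7.2. **Biased labels.** One can tilt the model towards an output $y^0$ by taking $q_x$ proportional to $W_xe^{\theta\langle x,y^0\rangle}$. For large enough $\theta$ one output has probability above $\frac12$, and the canonical decoder is then correct [3]. We do not know the least tilt at which it becomes correct, or how large the absolute regret is just below that point.

## 8. Verification

The proofs have not been machine-checked, and none relies on a computer calculation. The two specialised inputs are Lemmas 2.2 and 2.3, stated above in the form in which they are used. The other inputs are classical: linear-programming duality, the inequalities of Bernstein, Chernoff and Hoeffding, and the central limit and Berry–Esseen theorems in fixed dimension. The statements taken from [1]–[7] serve as background, and no proof depends on them.
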